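# Identifying Switched Linear Systems in Polynomial Time from Short Dwell Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the identification of a $d$-dimensional linear system that switches among $k$ unknown modes, from one trajectory. The switching signal is hidden and may be chosen adaptively by an adversary. For stable systems with comparably frequent modes, we give a polynomial time algorithm that approximates every mode when visits last $\tilde\Omega(k)$ steps on average. This dwell time depends on $d$ only through a logarithm, although a mode has $d^2$ parameters. For separated modes with a minimum dwell time, a second stage gives vanishing error. If the switching is independent of the noise, it matches the rate achievable with observed modes, up to a logarithmic factor.

## 1 Introduction

Least squares identifies a stable linear system $x_{t+1}=Ax_t+\xi_t$ from $T$ steps with operator norm error $\tilde O(\sqrt{d/T})$, which is optimal up to logarithms [SMT+18]. Many systems, however, move between several linear regimes. Examples are mechanical systems that make and break contact, and networks whose links fail and recover. The standard model is a *switched linear system*, in which a signal $s_t\in[k]$ selects the matrix $A_{s_t}$ that acts at time $t$.

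If $s_t$ is observed, one can run least squares on each mode. If it is hidden, the fitting problem is NP-hard in the worst case, and the known exact and algebraic methods take time exponential in $k$ [Lau16, VSMS03].

Physical systems usually remain in a mode for a while, and the length of a visit is called its *dwell time*. Long visits can be learned one by one and then clustered. This needs $\Omega(d)$ steps per visit. To our knowledge, the following question has been open.

> Can a system with hidden, adaptive switching be identified in time polynomial in both $d$ and $k$, when every visit is far too short to be learned on its own?

We show that it can. The next statement treats the noise and stability parameters as constants.

**Theorem 1 (Informal).** *Suppose each mode of a stable switched system is active for an $\Omega(1/k)$ fraction of the time, with average dwell time $\tilde\Omega(k/\eta^2)$. Under any adaptive switching rule, a polynomial time algorithm uses $\tilde O(k^2d^2/\eta^2)$ steps and returns $O(k)$ matrices, such that every mode is within Frobenius distance $\eta$ of one of them.*

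No separation or linear independence of the modes is needed. The trajectory is longer by a factor of only $\tilde O(k)$ than it must be with observed modes.

We cut the trajectory into short windows and decode a list from them. The difficulty is that the windows of one mode are neither independent nor identically distributed. Even the event that a window contains no switch depends on the noise inside it. We handle this with an analysis that needs only one-sided martingale inequalities.

Sections 3 to 5 state the model and the results. Section 6 explains the ideas, and Section 7 gives the algorithm and its analysis. The supporting proofs are in the appendices.

## 2 Related Work

**Switched system identification.** Finite-sample guarantees are known when the switching signal is observed [SRD19, SMD22]. For hidden switching, the algebraic method [VSMS03] fits a degree-$k$ polynomial in $d$ variables. Sparse relaxations [Bak11] are efficient, but their guarantees need one mode to dominate the data being fitted. Risk bounds for global minimizers appear in [MLG22]. The online predictor of [BST23] for piecewise affine systems calls an oracle for nonconvex empirical risk minimization.

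**Mixtures of systems and of regressions.** Efficient algorithms learn mixtures of linear dynamical systems from short trajectories [CP22, BLMY23]. There the trajectory boundaries are given and the labels do not react to the noise. Moreover, [BLMY23] needs a joint nondegeneracy condition. At constant separation, the clustering step of [CP22] uses trajectories whose length grows polynomially with $d$. Polynomial time density estimation for mixed linear regression [DK24, MLR27] assumes independent Gaussian covariates and labels independent of them.

**List-decodable learning.** Charikar, Steinhardt and Valiant [CSV17] introduced the semidefinite program on which ours is based. Each loss gets its own parameter, all parameters share an ellipsoid of small trace, and the search radius is halved repeatedly. Das, Jain, Kong and Sen [DJKS23] showed that list-decodable regression is tractable with batches of size $\tilde\Omega(1/\alpha)$, where $\alpha$ is the fraction of genuine batches. We use their technique of combining such batches with a clipping level matched to the current error. Smaller batches suffice under further assumptions [JSK+24, DKK+25]. These regression results concern scalar responses and independent samples from a common distribution. All of these analyses use concentration of the genuine gradients around a common mean, which can fail in our setting.

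## 3 Problem formulation

We observe one trajectory of
$$x_{t+1}=A_{s_t}x_t+v_t+\xi_t,\qquad x_1=0,\quad t=1,\dots,T. \tag{1}$$
The matrices $A_1,\dots,A_k\in\mathbb R^{d\times d}$ and the signal $s_t\in[k]$ are unknown. The input $v_t$ is known. There is a filtration $(\mathcal F_t)$ such that $x_t,s_t,v_t$ are $\mathcal F_t$-measurable, so switching and inputs may depend on the entire past. A *visit* is a maximal interval on which $s_t$ is constant.

**System assumptions.**

1. Given $\mathcal F_t$, the noise $\xi_t$ is $N(0,\Sigma_{s_t})$, for unknown covariances with $I\preceq\Sigma_j\preceq\sigma^2I$.
2. The inputs satisfy $\|v_t\|\le\sigma$.
3. For some $M\ge1$ and $\rho\in(0,1)$, we have $\|A_{s_{t+\ell-1}}\cdots A_{s_t}\|_{\rm op}\le M\rho^\ell$ for all $t,\ell$.

A system with unknown input matrices, driven by $u_{t+1}=v_t+N(0,I)$, takes the form (1) after stacking $x_t$ and $u_t$.

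We solve a more general problem that singles out one mode. Regressors $z_t\in\mathbb R^d$ and hidden flags $a_t\in\{0,1\}$ are $\mathcal F_t$-measurable. Responses $y_t\in\mathbb R^p$ are $\mathcal F_{t+1}$-measurable. Step $t$ is *genuine* if $a_t=1$. The target $A\in\mathbb R^{p\times d}$ satisfies $\|A\|_F\le R_0$, where $R_0\ge\sigma$.

**Regression assumptions.** The following hold at genuine steps. Nothing is assumed at other steps.

- **(N)** The noise $\xi_t=y_t-Az_t$ satisfies $\mathbb E[e^{\langle w,\xi_t\rangle}\mid\mathcal F_t]\le e^{\sigma^2\|w\|^2/2}$ for all $w$.
- **(E)** Every $E\in\mathbb R^{p\times d}$ with $\|E\|_F\le1$ satisfies $\mathbb E[e^{-\|Ez_{t+1}\|^2}\mid\mathcal F_t]\le e^{-\|E\|_F^2/2}$.

The excitation condition (E) holds if $z_{t+1}$ is conditionally Gaussian with *any* mean and with covariance $\Sigma\succeq I$. In that case the expectation is at most
$$\det(I+2E\Sigma E^\top)^{-1/2}\le(1+2\|E\|_F^2)^{-1/2}\le e^{-\|E\|_F^2/2}.$$
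So each mode $j$ of (1) satisfies both assumptions, with $z_t=x_t$, $y_t=x_{t+1}-v_t$ and $a_t=\mathbb 1\{s_t=j\}$.

Divide time into $m=T/n$ consecutive *windows* of $n$ steps. For $\alpha\in(0,1]$ and $\Gamma\ge1$, a set $G$ of windows is *$(\alpha,\Gamma)$-good* if all its steps are genuine and
$$|G|\ge\alpha m,\qquad \sum_{b\in G}\sum_{t\in b}z_tz_t^\top\preceq\Gamma n|G|\,I .$$
The set $G$ may depend on the whole trajectory. An adversary may also overwrite the data outside $G$ after seeing everything.

## 4 Notation

We write $\|\cdot\|$ for the Euclidean and Frobenius norms, and identify $\mathbb R^{p\times d}$ with $\mathbb R^D$, where $D=dp$. The letter $C$ denotes a sufficiently large universal constant that may change between uses. We fix $c_0=10^{-4}$ and assume that $2n$ divides $T$.

The loss of window $b$ is $f_b(W)=\frac1n\sum_{t\in b}\|y_t-Wz_t\|^2$. For a genuine window, the excess loss is
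$$e_b(E):=f_b(A+E)-f_b(A)=Q_b(E)-2L_b(E),$$
where
$$Q_b(E)=\frac1n\sum_{t\in b}\|Ez_t\|^2,\qquad L_b(E)=\frac1n\sum_{t\in b}\langle\xi_t,Ez_t\rangle .$$
Let $K_b\succeq0$ be the $D\times D$ matrix of the quadratic form $Q_b$. A good set satisfies
$$\sum_{b\in G}K_b\preceq\Gamma|G|\,I. \tag{2}$$

## 5 Main Results

Our main theorem concerns the regression problem. Throughout, the algorithms are given the numerical bounds that appear in the hypotheses.

**Theorem 2.** *Assume (N) and (E), and let $\delta\in(0,1/2)$. Put $\Lambda_0=\log\frac{TR_0}{\sigma\delta}$, and suppose that*
$$\varepsilon^2:=\frac{C\,\Gamma^2\Lambda_0}{\alpha}\Big(\frac1n+\frac{dp}{\alpha T}\Big)\le1 .$$
*Algorithm 1 runs in polynomial time and returns at most $2/\alpha$ matrices. With probability at least $1-\delta$, if an $(\alpha,\Gamma)$-good set exists, then one of these matrices satisfies $\|\hat A-A\|\le\sigma\varepsilon$.*

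For the switched system (1), fix $\beta\in(0,1]$ and set
$$\Gamma=\frac{C\sigma^2M^2\log(2k/\beta)}{(1-\rho)^3},\qquad \Lambda=\log\frac{kT}{\delta}. \tag{3}$$
This value of $\Gamma$ does not depend on $d$.

**Corollary 3.** *Let $\eta\in(0,1]$, $n\ge C\sigma^2\Gamma^2\Lambda/(\beta\eta^2)$ and $T\ge nd^2/\beta$. A polynomial time algorithm returns at most $4/\beta$ matrices with the following property, with probability at least $1-\delta$. Every mode that is active for at least $\beta T$ steps, with average visit length at least $4n$, is within Frobenius distance $\eta$ of a returned matrix.*

Theorem 1 is the case $\beta=\Omega(1/k)$. Rare or rapidly switching modes do not prevent recovery of the others.

For separated modes, the error can be made much smaller without lengthening the visits.

**Theorem 4.** *Suppose the modes are at pairwise Frobenius distance at least $\Delta\in(0,1]$, and each is active for at least a $\beta$ fraction of each half of the trajectory. Let $n\ge C\sigma^2\Gamma^3\Lambda^2/(\beta\Delta^2)$ and $T\ge Cnd^2/\beta$. Suppose every visit except the last has length at least $\tau\ge20n$. In each case below, a polynomial time algorithm achieves the stated bound with probability at least $1-\delta$, up to relabeling the modes.*

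*(a) Under adaptive switching, let $\nu_j$ count the visits to mode $j$ that begin in the second half. For every $j$ with $\nu_j\ge4$ and $\nu_j\tau\ge Cd\Lambda$,*
$$\|\hat A_j-A_j\|_{\rm op}\le C\sigma\sqrt{d\Lambda/(\nu_j\tau)} .$$

*(b) If the sequence $(s_t,v_t)$ is fixed in advance, then for every $j$,*
$$\|\hat A_j-A_j\|_{\rm op}\le C\sigma\sqrt{d\Lambda/(\beta T)} .$$

For constant $\sigma,M,\rho$, part (b) is within a logarithmic factor of the optimal rate for one system observed for $\beta T$ steps [SMT+18]. Part (a) gives the same rate when visits last $O(\tau)$ steps on average.

**Remark (the error $\sigma/\sqrt n$ in Theorem 2 is necessary).** Take $p=1$, independent $z_t\sim N(0,I)$, and noise $N(0,\sigma^2)$. Draw $A$ uniformly from the sphere of radius $\sigma/(2\sqrt n)$. The laws of a window under $A$ and under $0$ have KL divergence $1/8$, so their total variation distance is at most $1/4$.

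By a maximal coupling, the adversary can make the data independent of $A$ while overwriting each window with probability at most $1/4$. For large $T$, the remaining windows are $(1/2,4)$-good with high probability. A list independent of $A$ needs $e^{\Omega(d)}$ entries to come within $\sigma/(4\sqrt n)$ of $A$ with constant probability.

We do not show that the linear dependence of the dwell time on $k$ is optimal. Marginally stable and partially observed systems also remain open.

## 6 Technical Overview

Suppose we have a short list with an element within distance $R$ of $A$. We want a list of the same size with an element within $R/2$.

**Why gradients are not enough.** With independent samples, averaging over a window divides the gradient covariance by $n$. Now suppose the regressors have a mean $\bar z_b$ that is constant within each window and varies between windows. The window gradient at $W$ then contains a multiple of $(W-A)\bar z_b\bar z_b^\top$, which does not shrink with $n$. What survives is a lower bound on the loss: fresh noise makes a wrong parameter predict badly, whatever the mean is.

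**Sharing parameters between windows.** A window cannot fit $D$ parameters, but it can fit about $1/\alpha$. We let it choose a point in the span of the current list, plus a correction from an ellipsoid shared by all windows. We charge $c_0\alpha m$ per unit of the ellipsoid's trace. Adding the direction that leads to $A$ costs at most $c_0\alpha mR^2$. At the optimum, therefore, the good windows fit nearly as well as they would at $A$.

**Clipping the gain.** The other windows could pay for a huge ellipsoid, inside which the good windows would overfit. We cap each window's gain at $8\Gamma R^2$, which is as much as a typical good window needs. This preserves convexity and bounds the trace by $O(\Gamma R^2/\alpha)$.

**From small loss to small error.** A random sketch replaces the ellipsoid by a subspace of dimension $q=O(\Gamma^2/\alpha)$, and barely changes the losses. Families of matrices in such a subspace have $O(q(D+|G|))$ degrees of freedom. The good windows contain $n|G|$ steps, so a union bound over martingale inequalities succeeds once $n\gg q$ and $n|G|\gg qD$. The dimension thus constrains the total length of the trajectory, and enters the window length only through a logarithm.

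## 7 Algorithm and Proof of Theorem 2

**Algorithm 1.**

1. Set $\mathcal L\leftarrow\{0\}$, $R\leftarrow R_0$ and $\mu\leftarrow c_0\alpha m$.
2. While $R>\sigma\varepsilon$:
   - **Clip.** Let $V=\operatorname{span}\mathcal L$ and $\kappa=8\Gamma R^2$. For each window, set $\phi_b=\min_{W\in V}f_b(W)$ and $\bar f_b=\max\{f_b,\phi_b-\kappa\}$.
   - **Fit.** Find a feasible point within $\mu R^2$ of the optimum of
   $$\min\ \sum_b\bar f_b(P_b+Z_b)+\mu\operatorname{tr}Y\quad\text{subject to}\quad P_b\in V,\ \ Z_bZ_b^\top\preceq Y\ \text{ for all }b. \tag{4}$$
   Here $Z_b\in\mathbb R^D$ and $Y\in\mathbb R^{D\times D}$. Set $W_b=P_b+Z_b$.
   - **Cluster.** Empty $\mathcal L$. While some remaining $W_b$ has at least $\alpha m/2$ remaining estimates within distance $R/3$, add $W_b$ to $\mathcal L$ and remove those estimates.
   - Set $R\leftarrow R/2$.
3. Return $\mathcal L$.

**Regularity conditions.** Define
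$$r=\Big\lceil\frac{18\Gamma^2}{c_0^2\alpha}\Big\rceil,\qquad q=r+\lceil2/\alpha\rceil+1,\qquad R_{\max}=10^3DR_0\sqrt{\Gamma/\alpha}.$$
Call a family $(E_b)_{b\in H}$ *simple* if it spans at most $q$ dimensions and $\|E_b\|\le R_{\max}$ for all $b$. A good set $G$ is *regular* if, for every radius $R$ used in the loop, every $H\subseteq G$ and every simple family,
$$\sum_{b\in H}e_b(E_b)\ge\frac18\sum_{b\in H}\min\{\|E_b\|,R\}^2-c_0|G|R^2, \tag{5}$$
$$\sum_{b\in H}e_b(E_b)\le\frac32\sum_{b\in H}Q_b(E_b)+c_0|G|R^2. \tag{6}$$

The next two lemmas are proved in Appendices A and B.

**Lemma 5.** *Under the hypotheses of Theorem 2, with probability at least $1-\delta$, every $(\alpha,\Gamma)$-good set is regular.*

**Lemma 6.** *Let $G$ be regular. Suppose a round starts with $|\mathcal L|\le2/\alpha$ and with some $B\in\mathcal L$ satisfying $\|B-A\|\le R$. Then $\|W_b-A\|\le R/6$ for at least $|G|/2$ windows.*

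**Proof of Theorem 2.** Each matrix added to $\mathcal L$ removes at least $\alpha m/2$ of the $m$ estimates. Hence $|\mathcal L|\le2/\alpha$ always.

Work on the event of Lemma 5, and let $G$ be good. We show by induction that $\mathcal L$ has an element within $R$ of $A$. This holds initially.

If it holds at the start of a round, Lemma 6 gives at least $\alpha m/2$ estimates within $R/6$ of $A$. They are within $R/3$ of each other, so clustering cannot stop while all of them remain. The matrix that first removes one of them is within $R/3+R/6=R/2$ of $A$. This completes the induction, and at termination $R\le\sigma\varepsilon$.

There are $O(\Lambda_0)$ rounds. In (4), each $P_b$ can be eliminated by least squares, which leaves a clipped convex quadratic in $Z_b$. The constraint $Z_bZ_b^\top\preceq Y$ is a linear matrix inequality by the Schur complement. As Step 1 of Appendix B shows, we may also impose $\operatorname{tr}Y\le m\kappa/\mu+R^2$. Thus (4) is a convex program of polynomial size on a bounded domain. The ellipsoid method solves it to the required accuracy in time polynomial in the input length. ∎

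## References

- [APS11] Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS 2011.
- [Bak11] L. Bako. Identification of switched linear systems via sparse optimization. Automatica, 2011.
- [BLMY23] A. Bakshi, A. Liu, A. Moitra, M. Yau. Tensor decompositions meet control theory: learning general mixtures of linear dynamical systems. ICML 2023.
- [BST23] A. Block, M. Simchowitz, R. Tedrake. Smoothed online learning for prediction in piecewise affine systems. NeurIPS 2023.
- [CP22] Y. Chen, H. V. Poor. Learning mixtures of linear dynamical systems. ICML 2022.
- [CSV17] M. Charikar, J. Steinhardt, G. Valiant. Learning from untrusted data. STOC 2017.
- [DJKS23] A. Das, A. Jain, W. Kong, R. Sen. Efficient list-decodable regression using batches. ICML 2023.
- [DK24] I. Diakonikolas, D. Kane. Implicit high-order moment tensor estimation and learning latent variable models. arXiv:2411.15669.
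- [DKK+25] I. Diakonikolas, D. Kane, S. Karmalkar, S. Liu, T. Pittas. Batch list-decodable linear regression via higher moments. ICML 2025.
- [JSK+24] A. Jain, R. Sen, W. Kong, A. Das, A. Orlitsky. Linear regression using heterogeneous data batches. arXiv:2309.01973.
- [Lau16] F. Lauer. On the complexity of switching linear regression. Automatica, 2016.
- [MLG22] L. Massucci, F. Lauer, M. Gilson. A statistical learning perspective on switched linear system identification. Automatica, 2022.
- [MLR27] Learning mixtures of linear regressions in polynomial time. arXiv:2612.50967.
- [Pis81] G. Pisier. Remarques sur un résultat non publié de B. Maurey. Séminaire d'Analyse Fonctionnelle, 1980–81.
- [SMD22] S. Shi, O. Mazhar, B. De Schutter. Finite-sample analysis of identification of switched linear systems with arbitrary or restricted switching. arXiv:2203.09862.
- [SMT+18] M. Simchowitz, H. Mania, S. Tu, M. Jordan, B. Recht. Learning without mixing: towards a sharp analysis of linear system identification. COLT 2018.
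- [SRD19] T. Sarkar, A. Rakhlin, M. Dahleh. Data driven estimation of stochastic switched linear systems of unknown order. arXiv:1909.04617.
- [VSMS03] R. Vidal, S. Soatto, Y. Ma, S. Sastry. An algebraic geometric approach to the identification of a class of linear hybrid systems. CDC 2003.
- [Yu94] B. Yu. Rates of convergence for empirical processes of stationary mixing sequences. Annals of Probability, 1994.

## A Regularity conditions

We first treat one fixed family. The first inequality below is a martingale small-ball bound in the style of [SMT+18].

**Lemma 7.** *Let $n\ge2$. Fix a set $H$ of windows, matrices $(E_b)_{b\in H}$, and numbers $R,u>0$. With probability at least $1-3e^{-u}$, either some step in $H$ is not genuine, or*
$$\sum_HQ_b(E_b)\ge\frac14\sum_H\min\{\|E_b\|,R\}^2-\frac{R^2u}{n}
\quad\text{and}\quad
\Big|2\sum_HL_b(E_b)\Big|\le\frac12\sum_HQ_b(E_b)+\frac{4\sigma^2u}{n}.$$

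*Proof.* Let $\bar E_b=E_b/\max\{\|E_b\|,R\}$. Consider the three sums
$$\sum_{b\in H}\ \sum_{t:\ t,t+1\in b}a_t\Big(\tfrac12\|\bar E_b\|^2-\|\bar E_bz_{t+1}\|^2\Big),\qquad
\frac1{2\sigma^2}\sum_{b\in H}\sum_{t\in b}a_t\Big(\pm\langle\xi_t,E_bz_t\rangle-\tfrac14\|E_bz_t\|^2\Big).$$
The exponential of each term has conditional mean at most one given $\mathcal F_t$. For the first sum this is (E). For the other two it is (N) with $w=\pm E_bz_t/(2\sigma^2)$. By Markov's inequality, each sum exceeds $u$ with probability at most $e^{-u}$.

When all the flags equal one, rearranging gives the claim. For the first inequality we use $\|\bar E_bz\|\le\|E_bz\|/R$ and $n-1\ge n/2$. ∎

**Proof of Lemma 5.** Rescale the responses so that $\sigma=1$. The condition $\varepsilon\le1$ gives $n\ge2$ and bounds each of $\Gamma,1/\alpha,q,D$ by $T$.

By (N) and Markov's inequality, $\sum_ta_t\|\xi_t\|^2\le2pT/\delta$ with probability at least $1-\delta/2$. Every step in a good set also has $\|z_t\|^2\le\Gamma T$.

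Write a simple family as $E_b=\sum_{i\le q}c_{bi}U_i$, with $\|U_i\|\le1$ and $|c_{bi}|\le R_{\max}$. This uses $q(|H|+D)$ real numbers. Round each toward zero to a multiple of $(\delta/(TR_0))^{C}$. Given the bounds on $\xi_t$ and $z_t$, the sums in (5) and (6) are Lipschitz in these numbers, with constants polynomial in $TR_0/\delta$. Rounding therefore changes each sum by at most $1/n$.

For a fixed size $h=|H|\ge1$, the number of choices of $H$, the rounded family and the radius is at most $\exp(C_1q(h+D)\Lambda_0)$, for a universal $C_1$. Apply Lemma 7 to each choice, with $u=2C_1q(h+D)\Lambda_0$. Summed over $h$, the failure probability is at most $\delta/2$.

Outside these failure events, let $G$ be good and $H\subseteq G$. Since $e_b=Q_b-2L_b$, every rounded family satisfies (5) and (6) with $(R^2/2+4)u/n$ in place of $c_0|G|R^2$. Using $q=O(\Gamma^2/\alpha)$ and $n|G|\ge\alpha T$,
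$$\frac un\le2C_1q\Lambda_0|G|\Big(\frac1n+\frac D{\alpha T}\Big)\le\frac{c_0}{10}\varepsilon^2|G| .$$
As $\varepsilon^2\le\min\{1,R^2\}$, the error term is at most $c_0|G|R^2/2$. The rounding errors are also at most $c_0|G|R^2/2$, because $R^2\ge\varepsilon^2\ge C/n$. ∎

## B Guarantees for one round

**Proof of Lemma 6.**

*Step 1: the ellipsoid is small.* Taking $Y=0$, $Z_b=0$ and the best $P_b$ gives the value $\sum_b\phi_b$ in (4). Since $\bar f_b\ge\phi_b-\kappa$, the computed solution satisfies
$$\operatorname{tr}Y\le\frac{m\kappa}{\mu}+R^2\le\frac{9\Gamma R^2}{c_0\alpha}. \tag{7}$$

*Step 2: most good windows are not clipped at $A$.* Let $G_1=\{b\in G:\bar f_b(A)=f_b(A)\}$. For $b\in G\setminus G_1$, we have $f_b(B)\ge\phi_b>f_b(A)+\kappa$. Apply (6) and (2) to the constant family $B-A$ on $G\setminus G_1$:
$$\kappa\,|G\setminus G_1|\le\tfrac32\Gamma|G|R^2+c_0|G|R^2\le2\Gamma|G|R^2 .$$
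Hence $|G_1|\ge3|G|/4$.

*Step 3: their excess loss is small.* For each $b\in G_1$ with $f_b(W_b)>f_b(A)$, replace $(P_b,Z_b)$ by $(B,A-B)$. Add the outer product of the vector $A-B\in\mathbb R^D$ with itself to $Y$. The new point is feasible, and its trace is larger by at most $R^2$. Near-optimality gives
$$\sum_{b\in G_1}\max\{e_b(W_b-A),0\}\le2\mu R^2\le2c_0|G|R^2 .$$

Let $H=\{b\in G_1:\|W_b-A\|>R/6\}$. It remains to show that $|H|\le|G|/4$. For $b\in H$, choose $\theta_b\in(0,1)$ so that $E_b=\theta_b(W_b-A)$ has norm $R/6$. Each $e_b$ is convex and vanishes at zero, so
$$\sum_{b\in H}e_b(E_b)\le2c_0|G|R^2. \tag{8}$$

*Step 4: a low-dimensional sketch.* We use Maurey's sampling argument [Pis81]. The constraint in (4) lets us write $Z_b=Y^{1/2}w_b$ with $\|w_b\|\le1$. Draw independent uniform vectors $g_1,\dots,g_r\in\{\pm1\}^D$, and set
$$\tilde Z_b=\frac1r\sum_{i=1}^r\langle g_i,w_b\rangle Y^{1/2}g_i,\qquad \tilde E_b=\theta_b(P_b-A+\tilde Z_b).$$
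Expectations below are over the $g_i$ only. We have $\mathbb E\tilde E_b=E_b$.

All the $\tilde E_b$ lie in the span of $V$, $A$ and the $r$ vectors $Y^{1/2}g_i$. By (7),
$$\|\tilde E_b\|\le R/6+(1+D)\sqrt{\operatorname{tr}Y}\le R_{\max}.$$
So the family is simple for every outcome of the $g_i$.

For $N\succeq0$ and a uniform sign vector $g$,
$$\mathbb E\big[\langle g,w\rangle^2g^\top Ng\big]=\|w\|^2\operatorname{tr}N+2w^\top Nw-2\sum_iN_{ii}w_i^2 .$$
Take $N=Y^{1/2}KY^{1/2}$ for any $K\succeq0$. Subtract the squared mean $w_b^\top Nw_b$, and use $w_b^\top Nw_b\le\operatorname{tr}N$. This gives
$$\mathbb E\big[(\tilde E_b-E_b)^\top K(\tilde E_b-E_b)\big]\le\frac{2\operatorname{tr}(KY)}r. \tag{9}$$
By (7) and the choice of $r$, we also have $2\operatorname{tr}Y/r\le c_0R^2/\Gamma$.

*Step 5: comparing the two bounds.* Since $e_b$ is quadratic, $\mathbb E\,e_b(\tilde E_b)=e_b(E_b)+\mathbb E\,Q_b(\tilde E_b-E_b)$. Combining (8), (9) with $K=K_b$, and (2) gives
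$$\mathbb E\sum_{b\in H}e_b(\tilde E_b)\le2c_0|G|R^2+\frac{2\Gamma|G|\operatorname{tr}Y}{r}\le3c_0|G|R^2 .$$

The map $\min\{\|\cdot\|,R\}$ is 1-Lipschitz, and $a^2\ge b^2/2-(a-b)^2$ for all reals $a,b$. So (9) with $K=I$ gives
$$\mathbb E\min\{\|\tilde E_b\|,R\}^2\ge R^2/72-c_0R^2 .$$
Apply (5) to $(\tilde E_b)$ and take expectations:
$$\frac{|H|}8\Big(\frac1{72}-c_0\Big)-c_0|G|\le3c_0|G| .$$
With $c_0=10^{-4}$, this implies $|H|\le|G|/4$. ∎

## C Good sets in switched systems

An adaptive switching rule can steer noise toward a chosen direction. The next lemma shows that this costs a factor logarithmic in $k$, and no factor of $d$.

**Lemma 8.** *Suppose $\beta T/2\ge d+\Lambda$. With probability at least $1-\delta$, every $S\subseteq[T]$ with $|S|\ge\beta T/2$ satisfies $\sum_{t\in S}x_tx_t^\top\preceq\Gamma|S|I$, with $\Gamma$ as in (3).*

*Proof.* Let $\mathcal P_\ell$ be the set of products of $\ell$ mode matrices that have operator norm at most $M\rho^\ell$. This set is deterministic and has at most $k^\ell$ elements. Put $v_t=\xi_t=0$ for $t\le0$. Then
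$$x_t=\sum_{\ell\ge0}\Pi_{t,\ell}\,(v_{t-1-\ell}+\xi_{t-1-\ell}),\qquad\Pi_{t,\ell}\in\mathcal P_\ell . \tag{10}$$
The inputs contribute a vector of norm at most $\sigma M/(1-\rho)$.

Fix $\ell$, $S$, matrices $(\Pi_t)_{t\in S}$ in $\mathcal P_\ell$, and a unit vector $w$. Each $X_t=\langle w,\Pi_t\xi_{t-1-\ell}\rangle$ is conditionally a centered Gaussian with variance at most $\lambda=\sigma^2M^2\rho^{2\ell}$. Hence $\mathbb E\exp(\sum_SX_t^2/(4\lambda))\le2^{|S|/2}$. It follows that $\sum_SX_t^2\le4\lambda(|S|+u)$ with probability at least $1-e^{-u}$.

Take a union bound over the following choices:

- the at most $T^2$ values of $(\ell,|S|)$;
- the at most $(2e/\beta)^{|S|}$ sets of each size;
- the at most $k^{\ell|S|}$ sequences $(\Pi_t)$;
- a $1/2$-net of the unit sphere, of size at most $5^d$.

The map $w\mapsto(\sum_SX_t^2)^{1/2}$ is a seminorm, so passing from the net to the sphere costs a factor of two. We obtain, for all choices simultaneously,
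$$\Big(\sum_SX_t^2\Big)^{1/2}\le C\sigma M\rho^\ell\sqrt{(\ell+1)\,|S|\log(2k/\beta)} .$$
Sum over $\ell$ in (10) by the triangle inequality, and use $\sum_\ell\rho^\ell\sqrt{\ell+1}\le(1-\rho)^{-3/2}$. ∎

**Proof of Corollary 3.** Call a window *pure* if the mode is constant on it. A visit of length $\ell$ contains at least $\ell/n-2$ pure windows. So a mode with $T_j\ge\beta T$ steps and at most $T_j/(4n)$ visits has at least $T_j/(2n)\ge\beta m/2$ pure windows. By Lemma 8, they form a $(\beta/2,\Gamma)$-good set.

Run Algorithm 1 with $\alpha=\beta/2$, $R_0=\sigma M\sqrt d$ and failure probability $\delta/k$. The hypotheses give $\Lambda_0=O(\Lambda)$ and $\varepsilon\le\eta/\sigma\le1$. Apply Theorem 2 to each mode, take a union bound, and rescale $\delta$. ∎

## D Proof of Theorem 4

We use the first half of the trajectory to build a list. We use the second half to label windows and run least squares. Each event below fails with probability $O(\delta)$, and we rescale $\delta$ at the end. By (10) and Markov's inequality, we may assume that $\max_t\|x_t\|\le(T/\delta)^{O(1)}$.

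### D.1 Labeling windows

Apply Corollary 3 to the first half with $\eta^2=\Delta^2/(C\Gamma\Lambda)$. A mode with $T_j$ steps there has at most $T_j/\tau+1\le T_j/(4n)$ visits. So the resulting list $\mathcal L$ approximates every mode within $\eta$.

Number the windows of the second half $1,2,\dots$. Give window $b$ the *label* $B(b)\in\arg\min_{B\in\mathcal L}f_b(B)$. Put $\omega=\Delta/20$.

**Lemma 9.** *With probability $1-O(\delta)$, every pure window $b\ge2$ of mode $j$ has $\|B(b)-A_j\|\le\omega$.*

*Proof.* Let $t_0$ be the first step of the second half, and condition on $\mathcal F_{t_0}$. The differences $E=B-A_j$, for $B\in\mathcal L$ and $j\in[k]$, are now fixed.

Expand $x_t$ as in (10), stopping at $t_0$. For $t\ge t_0+n$, the contribution of $x_{t_0}$ has norm at most $M\rho^n\|x_{t_0}\|\le1$. For $\Pi\in\mathcal P_\ell$ and $t'\ge t_0$, Gaussian concentration gives
$$\|E\Pi\xi_{t'}\|\le\sigma M\rho^\ell\|E\|(1+\sqrt{2u})$$
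with probability at least $1-e^{-u}$. Take $u=\ell\log k+C\Lambda$, apply a union bound, and sum over $\ell$. This yields $\|Ex_t\|^2\le C\Gamma\Lambda\|E\|^2$ for all these $E$ and $t$.

Now apply Lemma 7 to each single window and each nonzero $E$, with $R=\|E\|$ and $u=C\Lambda$. Every pure window $b\ge2$ of mode $j$ satisfies
$$\frac{\|E\|^2}{16}-\frac{C\sigma^2\Lambda}n\le f_b(B)-f_b(A_j)\le C\Gamma\Lambda\|E\|^2+\frac{C\sigma^2\Lambda}n .$$
Comparing $B(b)$ with the list element closest to $A_j$ gives
$$\|B(b)-A_j\|^2\le C\big(\Gamma\Lambda\eta^2+\sigma^2\Lambda/n\big).$$
This is at most $\omega^2$ when the constants defining $\eta$ and $n$ are large enough. ∎

### D.2 Least squares on windows chosen in advance

**Lemma 10.** *Let $S$ be a union of windows. Suppose the inclusion of each window is determined by $\mathcal F_t$, where $t$ is its first step. With probability $1-O(\delta)$, if all steps of $S$ have mode $j$ and $|S|\ge Cd\Lambda$, then least squares on $S$ satisfies*
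$$\|\hat A-A_j\|_{\rm op}\le C\sigma\sqrt{d\Lambda/|S|}.$$

*Proof.* Let $\Omega=\sum_Sx_tx_t^\top$. Repeat the first argument of Lemma 7 with $\mathbb 1\{t\in S\}$ in place of $a_t$, for the matrix whose only nonzero row is a unit vector $w$. It gives $w^\top\Omega w\ge|S|/4-u$ with probability at least $1-e^{-u}$. A net of mesh $(\delta/T)^{O(1)}$ has $e^{O(d\Lambda)}$ points, so a union bound gives $\Omega\succeq|S|I/8$.

We use the self-normalized bound of [APS11, Theorem 1]. For predictable regressors with Gram matrix $\Omega$ and conditionally $\sigma$-sub-Gaussian scalars $\zeta_t$, it states that with probability at least $1-\delta'$,
$$\Big\|(I+\Omega)^{-1/2}\sum_S\zeta_tx_t\Big\|^2\le\sigma^2\big(\log\det(I+\Omega)+2\log(1/\delta')\big).$$
Take $\zeta_t=\langle w,\xi_t\rangle$ for $w$ in a $1/2$-net, and $\delta'=\delta5^{-d}$. Then
$$\Big\|\sum_S\xi_tx_t^\top(I+\Omega)^{-1/2}\Big\|_{\rm op}\le C\sigma\sqrt{d\Lambda}.$$
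The claim follows from $\hat A-A_j=(\sum_S\xi_tx_t^\top)\Omega^{-1}$. ∎

### D.3 Selecting the windows

Two windows *agree* if their labels are within $2\omega$. Five consecutive windows contain at most one switch, so of any two of them at least one is pure. If these two agree, Lemma 9 puts both labels within $3\omega$ of the pure one's mode.

In both parts we select windows and give each a *tag*. We will show that every selected window is pure and that its tag is within $3\omega$ of its mode. Since $\Delta>12\omega$, grouping tags that are within $6\omega$ of each other then sorts the selected windows exactly by mode. The algorithm runs least squares on each group.

**Part (a).** Call $b\ge6$ a *trigger* if

- windows $b-4$ and $b-3$ agree,
- windows $b-1$ and $b$ agree, and
- $\|B(b)-B(b-3)\|>6\omega$.

At a trigger, select the next $\lfloor\tau/n\rfloor-4$ windows and tag them with $B(b)$.

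The two pairs at a trigger contain pure windows of different modes. Let $j$ be the later mode. Then $B(b)$ is within $3\omega$ of $A_j$, and the visit to $j$ began no earlier than the first step of window $b-3$. It lasts at least $\tau$ steps or until the trajectory ends, so it covers all the selected windows.

Conversely, suppose a visit other than the last begins in window $c\ge4$. Then $c+2$ is a trigger, and at least $\tau/2$ steps of this visit are selected. Mode $j$ therefore receives at least $(\nu_j-2)\tau/2\ge\nu_j\tau/4$ steps.

Whether a window is selected with a tag within $3\omega$ of $A_j$ is decided by the time it begins. Lemma 10 gives (a).

**Part (b).** Select window $b\equiv2\pmod4$, for $b\ge6$, if windows $b-2$ and $b+2$ agree. Tag it with $B(b-2)$.

If a switch falls between these two windows, both are pure with different modes, and they disagree. Otherwise $b$ is pure and shares its mode with a pure one of them. So the tags are correct.

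A visit that spends $\ell$ steps in the second half contributes at least $(\ell/n-9)/4$ selected windows. A mode with $T_j\ge\beta T/2$ steps there has at most $T_j/\tau+2$ such visits. It thus receives at least $T_j/(8n)-5$ windows, which is $\Omega(\beta T)$ steps.

This selection looks into the future, so we decouple the windows by blocking, as in [Yu94]. Consider the process whose dynamics restart from state zero at the beginning of each odd window of the second half. Compare the two processes on the data the estimator uses, namely the first half and the even windows.

Given the earlier such data, the first state of an even window is Gaussian in both processes, with the same covariance, which is at least $I$. The means differ by at most $M\rho^n\|x\|$, where $x$ is the state that was discarded. Given its first state, the window has the same law in both processes. By the chain rule, the total KL divergence is at most
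$$TM^2\rho^{2n}\max_t\mathbb E\|x_t\|^2\le\delta^2 .$$
By Pinsker's inequality, the two laws are within $\delta$ in total variation.

In the restarted process, the windows $b\equiv2\pmod4$ are independent of the first half and of the windows $b\equiv0\pmod4$. Conditioning on the latter data fixes the selection and the tags, so Lemma 10 applies. The tags are still correct with probability $1-O(\delta)$, by the total variation bound. Returning to the original process costs another $\delta$, and (b) follows. ∎
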